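# On distributional states and the loss of optimal controls in coefficients for the thermistor problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the control in $BV$-coefficients of the thermistor system with a temperature-dependent exponent, and ask which temperatures become feasible when the heat equation is understood in the sense of distributions. For symmetric, uniformly elliptic $BV$-matrices in any dimension $N\ge2$, we show that a distributional solution of class $C^{0,1/2}$ is the duality solution, and that $1/2$ cannot be lowered. In the plane, for given ellipticity bounds $m_1\le m_2$, the critical exponent is $\frac12(1-\sqrt{m_1/m_2})$; this endpoint is left undecided. We then treat the coupled system, for smooth geometry and a locally Hölder continuous exponent function subject to a Sobolev gap condition. If temperatures are sought in $W_0^{1,\gamma}$ with $\gamma<2/(1+\sqrt{m_1/m_2})$, the Hölder continuous feasible temperatures are dense in $L^r$, however small the variation allowed to the control. The tracking cost then has infimum zero for every target, and a nonzero constant target admits no optimal control. In the plane, the condition on $\gamma$ is also necessary for density.

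**Keywords:** control in coefficients, thermistor problem, $p(x)$-Laplacian, pathological solutions, approximate controllability

## 1. Introduction

### 1.1. The settings

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with smooth boundary. Let $\Gamma_D\subset\partial\Omega$ be a nonempty compact $(N-1)$-dimensional submanifold with smooth, possibly empty, boundary, and put $\Gamma_N=\partial\Omega\setminus\Gamma_D$. Kogut (2019) proposed the following problem for the electric potential $u$ and the temperature $\theta$:

$$\text{Minimize}\quad J=\int_\Omega|\theta-\theta_d|^r\,dx\tag{1}$$

subject to

$$\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\operatorname{div}g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\tag{2}$$

$$-\operatorname{div}(B\nabla\theta)=|\nabla u|^p\ \text{ in }\Omega,\qquad\theta=0\ \text{ on }\partial\Omega,\tag{3}$$

$$p=\sigma(\theta),\qquad B\in\mathfrak B_{ad},\tag{4}$$

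with the natural boundary condition for $u$ on $\Gamma_N$. We take the controls to be symmetric:

$$\mathfrak B_{ad}=\Big\{B=B^T\in BV(\Omega)^{N\times N}:\ m_1I\le B\le m_2I,\ \int_\Omega|Db_{ij}|\le\mu\ \ \forall i,j\Big\}.\tag{5}$$

Here $0<m_1\le m_2$, $\mu>0$, $g\in L^\infty(\Omega)^N$, $\theta_d\in L^r(\Omega)$, and $1<r<N/(N-2)$, with no upper bound on $r$ if $N=2$. We assume throughout that $\sigma:\mathbb R\to[\alpha,\beta]$ is locally Hölder continuous with some exponent $b\in(0,1]$, and that

$$1<\alpha\le\beta<\alpha^*,\qquad\alpha^*=\frac{N\alpha}{N-\alpha}\ \text{ if }\alpha<N,\qquad\alpha^*=\infty\ \text{ otherwise}.\tag{6}$$

We put

$$\gamma=\max\Big\{1,\frac{Nr}{N+r}\Big\},\qquad m=\sqrt{m_1m_2},\qquad K=\sqrt{\frac{m_2}{m_1}},\qquad\gamma_K=\frac{2K}{K+1}.$$

The *$H$-solution* of (2) is the minimizer of

$$I_p(v)=\int_\Omega\Big(\frac1p|\nabla v|^p-g\cdot\nabla v\Big)dx$$

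over the closure in $W^{1,p(\cdot)}(\Omega)$ of the smooth functions that vanish on $\Gamma_D$. The Joule heat $|\nabla u|^p$ is a priori only integrable, so (3) can be read in more than one way.

**Definition 1** *Let $f\in L^1(\Omega)$. A distributional solution of $-\operatorname{div}(B\nabla\theta)=f$ is a function $\theta\in W_0^{1,1}(\Omega)$ that satisfies the equation in $\mathcal D'(\Omega)$. The duality solution is the function $\theta$ such that $\int_\Omega\theta\xi\,dx=\int_\Omega fv\,dx$ whenever $v\in H_0^1(\Omega)$ and $-\operatorname{div}(B\nabla v)=\xi\in L^\infty(\Omega)$.*

The duality solution exists, is unique, and is a distributional solution. It is nonnegative if $f\ge0$, and its norm in $W_0^{1,q}(\Omega)$ is at most $C_q\|f\|_{L^1}$ for $q<N/(N-1)$ (Stampacchia, 1965). The feasible set of Kogut (2019) deliberately admits the other distributional solutions too.

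**Definition 2** *The set $\Xi_0$ consists of the tuples $(B,u,\theta,p)$ such that (4) holds, $u$ is the $H$-solution of (2), and $\theta\in W_0^{1,\gamma}(\Omega)$ is a distributional solution of (3). The temperatures occurring in $\Xi_0$ are called feasible.*

Two features of this setting might be expected to keep the additional solutions harmless. The controls have bounded variation, and the regular exponents on which the theory relies come from continuous temperatures. We ask whether they do. *How much continuity forces a distributional solution with $BV$-coefficients to be the duality solution, and which temperatures are feasible when it is not forced?*

### 1.2. Earlier results

Zhikov (2008, 2011) proved existence for a relaxed form of (2)–(4) without smallness conditions. Kogut (2019) states existence theorems for optimal and quasi-optimal controls, and in his Remark 7 leaves open whether $\Xi_0\ne\emptyset$ in general.

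Nonuniqueness for the linear equation goes back to Serrin (1964); see also Prignet (1995). It is excluded by Dini continuity of the coefficients (Brezis, 2008), but not by continuity (Jin, Maz'ya and Van Schaftingen, 2009). The coefficients in these counterexamples have bounded variation, but the solutions are unbounded. Astala, Faraco and Székelyhidi (2008) constructed planar pathological solutions with any Hölder exponent below $1$, for coefficients that are merely measurable.

In the opposite direction, Clop, Faraco, Mateu, Orobitg and Zhong (2009) proved a Weyl lemma for the planar Beltrami equation with coefficient in $W^{1,s}$, $s>\gamma_K$; see also Baisón, Clop and Orobitg (2017). That range does not include $BV$. We know of no earlier Hölder threshold for $BV$-coefficients, and of no description of the states that pathological solutions make reachable.

### 1.3. Main results

The first theorem is linear. It covers Sobolev coefficients at no extra cost.

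**Theorem 1** *Let $N\ge2$, $1\le s<2$ and $0<a<1$.*

*(i) Let $B$ be symmetric with $m_1I\le B\le m_2I$, and let $B\in W^{1,s}$, or $B\in BV$ if $s=1$. Let $\theta\in C^{0,a}(\overline\Omega)$ be a distributional solution of $-\operatorname{div}(B\nabla\theta)=f\in L^1(\Omega)$. Then $\theta$ is the duality solution if*

$$a\ge1-\frac s2,\qquad\text{or if}\qquad N=2\ \text{ and }\ a>1-\frac s{\gamma_K}.$$

*(ii) If $a<1-s/\gamma_K$ and $1\le q<\gamma_K$, there are $B\in\mathfrak B_{ad}\cap W^{1,s}$ and a nonzero $\theta\in W_0^{1,q}(\Omega)\cap C^{0,a}(\overline\Omega)$ with $\operatorname{div}(B\nabla\theta)=0$.*

Since $\gamma_K\to2$ as $K\to\infty$, the exponent $1/2$ is the exact threshold for the class of all symmetric uniformly elliptic $BV$-matrices, in every dimension.

The next two theorems concern the coupled system, with the constraint $p=\sigma(\theta)$ imposed exactly.

**Theorem 2** *Let $N\ge2$ and $\gamma<\gamma_K$. For every $\theta_*\in C_0^\infty(\Omega)$ there are tuples $(B_k,u_k,\theta_k,p_k)\in\Xi_0$ such that $\theta_k$ and $p_k$ are Hölder continuous on $\overline\Omega$, $B_k\in W^{1,1}$, and*

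$$\theta_k\to\theta_*\ \text{ in }L^r(\Omega),\qquad|\{B_k\ne mI\}|\to0.$$

*In particular, $\Xi_0\ne\emptyset$, and $\inf_{\Xi_0}J=0$ for every $\theta_d\in L^r(\Omega)$. The infimum is not attained if $\theta_d\notin W_0^{1,\gamma}(\Omega)$, nor if $\theta_d\in C^{0,1/2}(\overline\Omega)$ takes a negative value.*

**Theorem 3** *Let $N=2$. The feasible temperatures are dense in $L^r(\Omega)$ if and only if*

$$m_2/m_1>\max\{1,\ r^2/4\}.$$

*Otherwise they are all nonnegative duality solutions, and they form a relatively compact subset of $L^r(\Omega)$.*

For $N=3$, the hypothesis of Theorem 2 reads $m_2/m_1>9/4$ when $r=2$. It holds for all admissible $r$ when $m_2/m_1\ge9$.

**Remark 1** *For $\gamma<\gamma_K$, Theorem 2 answers the question on the non-emptiness of $\Xi_0$, though in general by states that are not duality solutions. It also shows that Theorems 1 and 6 of Kogut (2019) cannot hold as stated. Indeed, take $N=3$, $r=2$, $m_2>9m_1/4$, $\alpha=\beta$ and $\theta_d\equiv1$. All the quasi-feasible sets of that paper then coincide with $\Xi_0$, and the hypotheses of those theorems hold. Yet there is neither an optimal nor a quasi-optimal solution. A gap occurs in the proof of Proposition 2 there: inequality (81) compares two sums, and does not imply the comparison of their gradient terms that is used next.*

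The proofs use several known ideas. Theorem 1(i) rests on a commutator estimate in the manner of Constantin, E and Titi (1994). The planar map in Section 3, and its composition with a Cauchy integral, come from the theory of nonremovable sets for quasiregular mappings (Iwaniec and Martin, 1993; Astala, 1994; Clop, 2007). We track the Sobolev regularity of its coefficient and turn it into a source-free dipole in $\mathbb R^N$. A dilute lattice of such dipoles can cancel a prescribed heat source at a small cost in variation. To close the coupled system we prove a Morrey estimate for the Joule heat that is uniform in the lattice. This is done by a compactness iteration of the kind introduced by Avellaneda and Lin (1987); for regular exponents, compare Acerbi and Mingione (2001).

## 2. Preliminaries and some auxiliary results

We write $D(x,\rho)$ for an open ball, and $D_\rho=D(0,\rho)$.

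### 2.1. On linear equations

We use three known results.

**(L1)** Let $0<\delta<1$. There are $a_0\in(0,1/2)$ and $C$, depending only on $\Omega,K,\delta$, with the following property. Suppose that $A$ is symmetric, $K^{-1}I\le A\le KI$, $Y\in L^\infty(\Omega)^N$, and $\nu$ is a measure with $|\nu|(D(x,\rho))\le R\rho^{N-2+\delta}$ for all $x\in\overline\Omega$, $\rho>0$. Then $-\operatorname{div}(A\nabla w)=\nu+\operatorname{div}Y$ has a unique solution in $H_0^1(\Omega)$, and

$$\|w\|_{H_0^1}+\|w\|_{C^{0,2a_0}(\overline\Omega)}\le C(R+\|Y\|_\infty).$$

This is De Giorgi's theorem with Morrey data (Troianiello, 1987, Chapter 2). It applies because $\nu$ is the divergence of its Newtonian field $V$, and $\int_{D(x,\rho)}|V|^2\le CR^2\rho^{N-2+2\delta}$.

**(L2)** Let $B$ be symmetric with $m_1I\le B\le m_2I$, and let $1<q<2$. We say that $(M_q)$ holds if every $v\in H_0^1(\Omega)$ with $\operatorname{div}(B\nabla v)\in C_0^\infty(\Omega)$ belongs to $W^{1,q'}_{loc}(\Omega)$. This is so for all $q$ close to $2$ (Meyers, 1963). If $N=2$, it is so for all $q>\gamma_K$ (Astala, 1994; Leonetti and Nesi, 1997; Astala, Iwaniec and Saksman, 2001).

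**(L3)** A planar map $F\in W^{1,\gamma_K}_{loc}$ with $|\bar\partial F|\le\frac{K-1}{K+1}|\partial F|$ a.e. belongs to $W^{1,2}_{loc}$ (Petermichl and Volberg, 2002; for $K=1$ this is Weyl's lemma).

### 2.2. On the equation for the potential

Testing (2) with $u$ shows that all $H$-solutions satisfy

$$\int_\Omega|\nabla u|^p\,dx\le E_0,\tag{7}$$

where $E_0\ge1$ depends only on $\Omega,g,\alpha$.

If $p$ is Hölder continuous, the space used to define the $H$-solution contains every $v\in W^{1,p(\cdot)}(\Omega)$ with zero trace on $\Gamma_D$. Indeed, Poincaré's inequality bounds $|v|/\operatorname{dist}(\cdot,\Gamma_D)$ by a multiple of the maximal function of $|\nabla v|$. The maximal operator is bounded on $L^{p(\cdot)}$, so $v$ can be cut off near $\Gamma_D$ and then smoothed (see Diening, Harjulehto, Hästö and Růžička, 2011, Chapters 4 and 9).

We also need a case of the semicontinuity theorem of Ioffe (1977). If weights $\omega_j\ge0$, exponents $p_j\in[\alpha,\beta]$ and matrices $P_j$ converge in measure to $\omega,p,P$, and $\nabla v_j\rightharpoonup\nabla v$ in $L^1$, then

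$$\int\omega|P\nabla v|^p\le\liminf_{j\to\infty}\int\omega_j|P_j\nabla v_j|^{p_j}.\tag{8}$$

**Lemma 1** *Let $p_j,p:\overline\Omega\to[\alpha,\beta]$ be Hölder continuous, with $p_j\to p$ uniformly. Then the $H$-solutions satisfy $|\nabla u_j|^{p_j}dx\overset*\rightharpoonup|\nabla u|^pdx$ as measures on $\overline\Omega$.*

**Proof** By (7), any subsequence has a further subsequence with $u_j\rightharpoonup\tilde u$ in $W^{1,\alpha}(\Omega)$. For smooth $\varphi$ vanishing on $\Gamma_D$, (8) gives

$$I_p(\tilde u)\le\liminf I_{p_j}(u_j)\le\limsup I_{p_j}(u_j)\le I_p(\varphi).$$

By density, $\tilde u=u$ and $\int p_j^{-1}|\nabla u_j|^{p_j}\to\int p^{-1}|\nabla u|^p$. For continuous $0\le\eta\le1$, apply (8) with the weights $\eta/p_j$ and $(1-\eta)/p_j$. The sum of the two integrals converges, so each converges to its expected limit. Since $p_j\to p$ uniformly, the claim follows. □

The next lemma deals with constant exponents near the junction of $\Gamma_D$ and $\Gamma_N$. For $c_1\in[0,\infty]$ and $c_2\in[-\infty,\infty]$, put

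$$U=D_{3/4}\cap\{y_N>-c_1\},\qquad S=D_{3/4}\cap\{y_N=-c_1,\ y_{N-1}\le c_2\}.\tag{9}$$

Let $V_q$ be the space of functions in $W^{1,q}(U)$ with zero trace on $S$.

**Lemma 2** *There are $\delta\in(0,1/2)$ and $C$, depending only on $N,\alpha,\beta$, with the following property. Let $q\in[\alpha,\beta]$, and let $v\in V_q$ minimize $\int_U|\nabla v|^q$ with respect to perturbations in $V_q$ that vanish near $\partial D_{3/4}$. If $\int_U|\nabla v|^q\le1$, then*

$$\int_{U\cap D_\rho}|\nabla v|^q\,dy\le C\rho^{N-2+2\delta}\qquad(\rho>0).$$

*If $U=D_{3/4}$, the right-hand side can be replaced by $C\rho^N$.*

**Proof** We use the standard estimates for $q$-harmonic functions, whose constants are uniform for $q\in[\alpha,\beta]$ (DiBenedetto, 1983; Heinonen, Kilpeläinen and Martio, 1993, Chapters 3 and 6).

Extend $v$ to $D_{3/4}$ by even reflection. The extension is $q$-harmonic off $S$. Let $\Sigma=\{y_N=-c_1,\ y_{N-1}=c_2\}$. If $D_{\rho_1}\subset D_{3/4}$ misses $\Sigma$, then the even or the odd extension is $q$-harmonic in $D_{\rho_1}$. The interior gradient bound then gives

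$$\int_{D_\rho}|\nabla v|^q\le C(\rho/\rho_1)^N\int_{D_{\rho_1}}|\nabla v|^q\qquad(\rho\le\rho_1).\tag{10}$$

This proves the last assertion, and settles the case $\operatorname{dist}(0,\Sigma)\ge1/16$.

In the remaining case, let $y_0\in\Sigma$ be the point nearest to $0$. By (10) with $\rho_1=|y_0|$, it suffices to prove the estimate for balls centred at $y_0$. The function $|v|$ is a subsolution and vanishes on $S$, so Poincaré's inequality and local boundedness give $|v|\le C$ on $D(y_0,1/2)$. By Caccioppoli's inequality, it is enough to prove there that

$$|v(y)|\le C|y-y_0|^\vartheta\quad\text{with}\quad q(1-\vartheta)\le2-2\delta.\tag{11}$$

A half-hyperplane is uniformly $q$-thick. Hence $v$ is Hölder continuous up to $S$, with an exponent $\vartheta_0=\vartheta_0(N,\alpha,\beta)\in(0,1)$. If $q\le2+\vartheta_0$, then $q(1-\vartheta_0)\le2-\vartheta_0$, and (11) follows.

If $q>2+\vartheta_0$, put $\vartheta=(q-2)/(q-\frac12)$. Write $y-y_0=(z,\xi)\in\mathbb R^{N-2}\times\mathbb R^2$ and $W=|\xi|^\vartheta+|z|^2$. As $\xi\to0$, uniformly in $q$ and in $|z|\le1$,

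$$|\nabla W|^{2-q}\Delta_qW=\vartheta|\xi|^{\vartheta-2}\big[(q-1)\vartheta-(q-2)+o(1)\big].$$

The constant in brackets equals $-(q-2)/(2q-1)$. So $W$ is a supersolution in $\{0<|\xi|<\xi_0,\ |z|<1/4\}$ for a uniform $\xi_0\le1/4$. Comparison on this set, with $S$ removed, gives $|v|\le CW$. Finally, $q(1-\vartheta)=3q/(2q-1)$ is less than $2$ and bounded away from it. This proves (11). □

## 3. On Hölder continuous distributional solutions

### 3.1. Uniqueness

**Proposition 1** *Let $B,\theta,f$ be as in Theorem 1(i), with any $a\in(0,1)$. If $(M_q)$ holds for some $q\in(s,2)$ with $q(1-a)<s$, then $\theta$ is the duality solution.*

**Proof** A superscript $\ell$ denotes convolution with a standard mollifier $\eta_\ell$. All norms are taken on fixed compact subsets of $\Omega$. Interpolation with $L^\infty$ gives $\|B(\cdot+z)-B\|_q\le C|z|^{s/q}$, and hence

$$\|B^\ell-B\|_q\le C\ell^{s/q},\qquad\|\nabla B^\ell\|_q\le C\ell^{s/q-1}.$$

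Put $\kappa=a-1+s/q>0$ and

$$\mathcal R_\ell[w](x)=\int\eta_\ell(x-y)\big(B(y)-B(x)\big)\nabla w(y)\,dy.$$

Let $\ell_j=2^{-j}\ell$ and $w_j=\theta^{\ell_{j+1}}-\theta^{\ell_j}$. Then $\theta=\theta^\ell+\sum_{j\ge0}w_j$ in $W^{1,1}_{loc}$, with $|w_j|\le C\ell_j^a$ and $|\nabla w_j|\le C\ell_j^{a-1}$. Since $|\nabla\theta^\ell|\le C\ell^{a-1}$, we have $\|\mathcal R_\ell[\theta^\ell]\|_q\le C\ell^\kappa$.

In $\mathcal R_\ell[w_j]$, replace $B(y)$ by $B^{\ell_j}(y)$. The error in $L^q$ is at most $C\ell_j^\kappa$. After integration by parts in $y$, the remaining term is bounded in $L^q$ by

$$C\ell_j^a\big(\ell_j^{s/q-1}+\ell^{s/q-1}\big)\le C\ell_j^\kappa.$$

Summing over $j$, we obtain $\|(B\nabla\theta)^\ell-B\nabla\theta^\ell\|_q=\|\mathcal R_\ell[\theta]\|_q\le C\ell^\kappa$. Therefore

$$\lim_{\ell\to0}\int_\Omega B\nabla\theta^\ell\cdot\nabla\varphi\,dx=\int_\Omega f\varphi\,dx\tag{12}$$

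for every bounded $\varphi\in W^{1,q'}(\Omega)$ with compact support.

Let $0\le\xi\in C_0^\infty(\Omega)$, $\xi\ne0$, and let $v\in H_0^1(\Omega)$ solve $-\operatorname{div}(B\nabla v)=\xi$. Then $v\in C(\overline\Omega)\cap W^{1,q'}_{loc}(\Omega)$ and $v>0$ in $\Omega$. Choose a smooth convex $\Phi$ with $\Phi=0$ on $[0,\varepsilon]$ and $\Phi'=1$ on $[2\varepsilon,\infty)$. Take $\varphi=\Phi(v)$ in (12), and test the equation for $v$ with $\Phi'(v)\theta^\ell$. This gives

$$\int_\Omega\theta\,\Phi'(v)\xi\,dx-\int_\Omega\theta\,\Phi''(v)B\nabla v\cdot\nabla v\,dx=\int_\Omega f\Phi(v)\,dx.$$

Testing with $\Phi'(v)$ shows that $\int\Phi''(v)B\nabla v\cdot\nabla v\le\|\xi\|_{L^1}$. The second integral is thus at most $\|\xi\|_{L^1}\sup_{\{v\le2\varepsilon\}}|\theta|$ in absolute value. It tends to zero with $\varepsilon$, because $\theta$ vanishes continuously on $\partial\Omega$. Hence $\int\theta\xi=\int fv$ for all such $\xi$, which identifies $\theta$ with the duality solution. □

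### 3.2. A dipole without a source

**Proposition 2** *Let $1\le s<2$, $0<a<1-s/\gamma_K$ and $1\le q<\gamma_K$. There are a symmetric matrix field $A$ and a function $\psi\in W^{1,q}_{loc}(\mathbb R^N)\cap C^{0,a}(\mathbb R^N)$ such that:*

*(a) $K^{-1}I\le A\le KI$, and $A-I\in W^{1,s}$ has compact support in $D_1$;*

*(b) $\operatorname{div}(A\nabla\psi)=0$ in $\mathcal D'(\mathbb R^N)$, and $\psi(x)=x_N|x|^{-N}+O(|x|^{-N})$ at infinity;*

*(c) every $H^1$-solution of $\operatorname{div}(A\nabla v)=0$ in $D_2$ is locally of class $C^{0,a}$.*

**Proof** *Step 1: parameters.* We start with $\mathbb R^2=\mathbb C$. Choose $1<k<k'<K$ and $0<d<2-s$ such that $q<\gamma_k$ and $a<1-(2-d)/\gamma_k$. Let $n$ be a large perfect square. Divide $[-\frac12,\frac12]^2$ into $n$ equal squares with centres $z_i$, and put

$$r_0=\frac1{4\sqrt n},\qquad t=n^{-1/d},\qquad t'=r_0(t/r_0)^{1/k}.$$

Define $a'$ by $nt'=t^{-a'}$. Since $r_0=t^{d/2}/4$, we have

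$$a'\to\frac d2-\frac1k\Big(1-\frac d2\Big)=1-\frac{2-d}{\gamma_k}\qquad(n\to\infty).$$

We can therefore fix $n$ so that

$$t<t'<r_0/2,\qquad a<a'<1,\qquad q(1-a')<2-d.\tag{13}$$

Note that $t'/t^{a'}=nt'^2<1/16$. Constants below may depend on $n$.

*Step 2: the planar coefficient.* Let $S_i(z)=z_i+tz$ and $S_i'(z)=z_i+t'z$. Let $E,E'\subset D_{3/4}$ be the attractors of these two families. For a word $\mathbf i$, write $S_{\mathbf i}$ and $S'_{\mathbf i}$ for the corresponding compositions.

Choose a smooth increasing bijection $\varphi:[t,r_0]\to[t',r_0]$ such that $\varphi(\rho)/\rho$ is constant near both ends and

$$1/k'\le\rho\varphi'(\rho)/\varphi(\rho)\le1.$$

This is possible because $\log(r_0/t')/\log(r_0/t)=1/k$. Let $\phi$ be the identity outside the discs $D(z_i,r_0)$, and the radial map with profile $\varphi$ on each annulus $t\le|z-z_i|\le r_0$. Extend it by the rule $\phi\circ S_i=S_i'\circ\phi$ on $\overline D_1$.

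The result is a homeomorphism of $\mathbb C$ with $\phi(E)=E'$. Off $E$ it is smooth, with distortion at most $k'$ and $\det D\phi\ge1/k'$. Put

$$A_0=\det D\phi\,(D\phi^TD\phi)^{-1}.$$

Its eigenvalues lie in $[1/k',k']$, it equals $I$ outside $D_{3/4}$, and $A_0\circ S_i=A_0$ on $D_1$.

Let $P=\overline D_1\setminus\bigcup_iS_i(D_1)$. The sets $S_{\mathbf i}(P)$ tile $\overline D_1\setminus E$, so

$$\int_{D_1\setminus E}|\nabla A_0|^s=\sum_{l\ge0}t^{l(2-s-d)}\int_P|\nabla A_0|^s<\infty.$$

Since $d<1$, almost every line parallel to an axis misses $E$. Hence integrable classical derivatives off $E$ are weak derivatives. Thus $A_0-I\in W^{1,s}$. Also $\phi\in H^1_{loc}$, because $\|D\phi\|^2\le k'\det D\phi$, and so $\phi$ is quasiconformal.

*Step 3: the planar solution.* Let $\lambda$ be the probability measure on $E'$ that gives mass $n^{-l}$ to each $S'_{\mathbf i}(E')$ with $|\mathbf i|=l$. Put

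$$\mathcal C(z)=\int\frac{d\lambda(\zeta)}{z-\zeta},\qquad G=\mathcal C\circ\phi.$$

Let $z\in\phi(S_{\mathbf i}(P))$, $|\mathbf i|=l$. For $0\le j\le l$, consider the points of $E'$ whose address shares exactly $j$ initial letters with $\mathbf i$. They have total mass at most $n^{-j}$ and distance at least $ct'^j$ from $z$. Hence

$$|\mathcal C'(z)|\le C\sum_{j\le l}(nt'^2)^{-j}\le C(nt'^2)^{-l}.$$

On $S_{\mathbf i}(P)$ we have $|D\phi|\le C(t'/t)^l$, and therefore

$$|DG|+|D\phi|\le Ct^{l(a'-1)}\le C\operatorname{dist}(\cdot,E)^{a'-1}.\tag{14}$$

The set $P$ is connected and smoothly bounded. Summing (14) over generations shows that the oscillations of $G$ and $\phi$ on $S_{\mathbf i}(D_1)\setminus E$ are at most $Ct^{la'}$.

Now take two nearby points $x,y$. Either the segment joining them stays at distance at least $|x-y|$ from $E$, and (14) applies, or both lie in one disc $S_{\mathbf i}(D_1)$ of radius comparable to $|x-y|$. It follows that $G$ extends continuously to $E$ and that $G,\phi\in C^{0,a'}_{loc}$. By (13) and (14),

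$$\int_{D_1\setminus E}|DG|^q\le C\sum_{l\ge0}t^{l(2-d-q(1-a'))}<\infty,$$

so $G\in W^{1,q}_{loc}$.

The Cauchy–Riemann equations give $A_0\nabla\operatorname{Im}G=(-\partial_2\operatorname{Re}G,\partial_1\operatorname{Re}G)$ a.e., and the same identity holds for $\phi$. Hence $\psi_0=-\operatorname{Im}G$ and $\operatorname{Im}\phi$ solve $\operatorname{div}(A_0\nabla\,\cdot)=0$ in $\mathcal D'(\mathbb R^2)$. At infinity, $\psi_0(y)=y_2|y|^{-2}+O(|y|^{-2})$.

Suppose next that $v\in H^1(D_{3/2})$ and $\operatorname{div}(A_0\nabla v)=\xi\in L^\infty$. By the quasiconformal change of variables, $v\circ\phi^{-1}$ is in $H^1$ and has the bounded Laplacian $(\xi/\det D\phi)\circ\phi^{-1}$. It is therefore locally Lipschitz, and

$$\|v\|_{C^{0,a}(\overline D_1)}\le C\big(\|v\|_{L^\infty(D_{5/4})}+\|\xi\|_\infty\big).\tag{15}$$

This proves the proposition for $N=2$.

*Step 4: $N\ge3$.* Write $x=(\varrho\omega,x_N)$ with $\omega\in\mathbb S^{N-2}$, and put

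$$y_1=\frac{\varrho^{N-1}-1}{N-1},\qquad y_2=x_N.$$

Then $dx=dy\,d\omega$ and $|\nabla v|^2=\varrho^{2N-4}v_{y_1}^2+v_{y_2}^2+\varrho^{-2}|\nabla_\omega v|^2$. Define $A$ by

$$A\nabla v\cdot\nabla v=\widehat A(y)\nabla_yv\cdot\nabla_yv+\varrho^{-2}|\nabla_\omega v|^2,$$

where $\widehat A=A_0(y/\varepsilon)$ for $|y|\le\varepsilon$ and $\widehat A=\operatorname{diag}(c(y),1)$ elsewhere. Here $c$ is a smooth convex combination of $1$ and $\varrho^{2N-4}$. It equals $1$ for $|y|\le3\varepsilon$ and $\varrho^{2N-4}$ for $|y|\ge4\varepsilon$.

For small $\varepsilon$ we have $K^{-1}I\le A\le KI$, since $k'<K$. Moreover, $A-I\in W^{1,s}$ has compact support. The function $X=\varepsilon\operatorname{Im}\phi(y/\varepsilon)$ is an $H^1_{loc}$-solution of $\operatorname{div}(A\nabla X)=0$ in $\mathbb R^N$, and $X=x_N$ for $|y|\ge\varepsilon$.

Let $v$ be any $H^1$-solution in $\{|y|<2\varepsilon\}$. The operator commutes with rotations in $\omega$. By difference quotients and De Giorgi's theorem, all iterated rotational derivatives of $v$ are locally bounded $H^1_{loc}$-solutions. Each slice $v(\cdot,\omega)$ therefore satisfies

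$$\operatorname{div}_y(\widehat A\nabla_yv)=-\varrho^{-2}\Delta_\omega v,$$

with a right-hand side that is locally bounded uniformly in $\omega$. By (15), $v\in C^{0,a}_{loc}$. As $A$ is smooth for $|y|>3\varepsilon/4$, this yields (c) after the final rescaling.

Take $\chi\in C_0^\infty(\mathbb R^2)$ with $\chi=1$ on $D_2$ and support in $D_3$. Put $\psi_1=(\chi\psi_0)(y/\varepsilon)$ and $\zeta=\operatorname{div}(A\nabla\psi_1)$. Then $\zeta$ is smooth, has mean zero, and is supported in $2\varepsilon\le|y|\le3\varepsilon$, where it equals $\Delta_y\psi_1$. Green's formula in the plane gives

$$\int\zeta X\,dx=2\pi\varepsilon|\mathbb S^{N-2}|\ne0.$$

Let $w\in\dot H^1(\mathbb R^N)$ solve $\operatorname{div}(A\nabla w)=-\zeta$, and put $\psi=\psi_1+w$. Then $\psi\in W^{1,q}_{loc}\cap C^{0,a}$ solves the homogeneous equation. Near infinity it is harmonic, tends to zero and has zero flux. Hence $\psi=\mathbf c\cdot x\,|x|^{-N}+O(|x|^{-N})$ for some vector $\mathbf c$. Green's formula for the $H^1_{loc}$-functions $w$ and $X$ on a large ball gives

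$$-|\mathbb S^{N-1}|\,\mathbf c_N=\int_{\partial D_\rho}(x_N\partial_\nu w-w\,\partial_\nu x_N)=-\int\zeta X\,dx\ne0.$$

Thus $\mathbf c\ne0$. A rotation, a dilation and multiplication of $\psi$ by a constant complete the proof. □

**Proof of Theorem 1** In both cases of (i), (L2) provides an exponent $q$ to which Proposition 1 applies.

For (ii), choose $D(x_0,2\ell)\subset\Omega$ and put $B=mA((\cdot-x_0)/\ell)$. Its variation is $O(\ell^{N-1})$, so $B\in\mathfrak B_{ad}$ for small $\ell$. Let $\theta$ be the difference between $\psi((\cdot-x_0)/\ell)$ and the $H^1$-solution with the same boundary values. Then $\theta\in W_0^{1,q}(\Omega)$. By (c) and boundary regularity for harmonic functions, $\theta\in C^{0,a}(\overline\Omega)$. If $\theta$ were zero, $\psi$ would lie in $H^1_{loc}(\mathbb R^N)$. The maximum principle would then give $\psi=0$, contrary to (b). □

## 4. On lattices of dipoles and the Joule heat

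In this section we assume $\gamma<\gamma_K$. We fix $A,\psi$ from Proposition 2, with $s=1$, $q=\gamma$ and some admissible $a>0$.

### 4.1. The lattice

Fix $\kappa>0$ with $\kappa m|\Omega|\max_{i,j}\int|\nabla A_{ij}|\le\mu$. For $t>0$, let $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>t\}$. Let $Q_j$ be the closed cubes of the standard grid of mesh $h$ that lie in $\Omega_t$, and let $x_j$ be their centres. Define $\ell$ by

$$\ell^{N-1}=\kappa h^N.\tag{16}$$

We take $h$ so small that $\ell<h/8$.

Put $A_h=A((x-x_j)/\ell)$ on $Q_j$ and $A_h=I$ elsewhere. There are at most $|\Omega|h^{-N}$ cubes, so

$$mA_h\in\mathfrak B_{ad}\cap W^{1,1},\qquad|\{A_h\ne I\}|\le C\ell.\tag{17}$$

Fix $\chi\in C_0^\infty(D_{1/2})$ with $\chi=1$ on $D_{1/4}$. For $F\in C(\overline\Omega)$, define

$$\Psi=\sum_jF(x_j)\Psi_j\in W_0^{1,\gamma}(\Omega),\qquad\Psi_j(x)=-\frac1{\kappa|\mathbb S^{N-1}|}\,\chi\Big(\frac{x-x_j}h\Big)\psi\Big(\frac{x-x_j}\ell\Big).$$

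**Lemma 3** *If $|F|\le\Lambda$, then, with $C$ independent of $h,t,F$,*

$$|\Psi|\le C\Lambda,\qquad[\Psi]_{C^{0,a}}\le C\Lambda\ell^{-a},\qquad\rho^{-N}\int_{D(x,\rho)}|\Psi|\le C\Lambda\big(h+(\ell/\rho)^{N-1}\big).\tag{18}$$

*Moreover, $\operatorname{div}(A_h\nabla\Psi)=\operatorname{div}Y_h$, where $Y_h$ is linear in $F$, $|Y_h|\le C\Lambda$, and $Y_h\overset*\rightharpoonup F\mathbf 1_{\Omega_t}e_N$ in $L^\infty$ as $h\to0$.*

**Proof** The first two bounds are immediate. Since $|\Psi_j|\le C(\ell/|x-x_j|)^{N-1}$, the integral of $|\Psi_j|$ over a ball of radius $\rho$ is at most $C\ell^{N-1}\min\{\rho,h\}$. Such a ball meets at most $C(1+\rho/h)^N$ cubes. With (16), this gives the third bound.

The function $\zeta_j=\operatorname{div}(A_h\nabla\Psi_j)$ is supported in the shell $h/4\le|x-x_j|\le h/2$, where it equals $\Delta\Psi_j$. By Proposition 2(b), the harmonicity of $\psi$ outside $D_1$, and Green's formula,

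$$|\zeta_j|\le C\ell^{N-1}h^{-N-1}\le C/h,\qquad\int\zeta_j=0,\qquad\int(x-x_j)\zeta_j=-h^Ne_N.$$

Successive integration in the coordinate directions gives a field $Z_j$, supported in $Q_j$, with $\operatorname{div}Z_j=\zeta_j$ in $\mathbb R^N$ and $|Z_j|\le C$. The moment identity says that $\int Z_j=h^Ne_N$. Take $Y_h=\sum_jF(x_j)Z_j$. □

### 4.2. A decay estimate

For a Hölder continuous $p:\overline\Omega\to[\alpha,\beta]$ with $H$-solution $u$, put

$$\mathcal E(x,\rho)=\rho^{-N}\int_{\Omega\cap D(x,\rho)}|\nabla u|^p.$$

By (6), we can fix $1<\alpha_1<\alpha$ and $\beta<\beta_1<\alpha_1^*$. Let

$$L=\max\Big\{2,\ \frac{\alpha_1}{\alpha-\alpha_1},\ \frac{\beta\beta_1}{\beta_1-\beta}\Big\},$$

and let $\delta$ be as in Lemma 2. No modulus of continuity of $p$ enters the next lemma.

**Lemma 4** *There is $C_*=C_*(N,\alpha,\beta)$ such that, for every $\lambda\in(0,1/8)$, there is $\varepsilon\in(0,1)$, independent of $p$, with the following property. Let $x\in\overline\Omega$, $\rho\le\varepsilon$ and $M\ge\max\{1/\varepsilon,\mathcal E(x,\rho)\}$. Suppose that*

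$$\rho^{-N}\int_{\Omega\cap D(x,\rho)}\big(M^{L|p-q|}-1\big)\le\varepsilon\quad\text{for some constant }q\in[\alpha,\beta].\tag{19}$$

*Then $\mathcal E(x,\lambda\rho)\le C_*\lambda^{-2+2\delta}M$. If $D(x,\rho)\subset\Omega$, then $\mathcal E(x,\lambda\rho)\le C_*M$.*

**Proof** Suppose that one of the conclusions fails for data $p_j,u_j,x_j,\rho_j,M_j,q_j$ with $\varepsilon_j\to0$. We pass to subsequences freely, and assume $x_j\to x_\infty$ and $q_j\to q$.

*Rescaling.* Choose a smooth chart $\Phi$ at $x_\infty$ that flattens $\partial\Omega$ and the boundary of $\Gamma_D$, where these are present, and for which $D\Phi(x_\infty)$ is orthogonal. Use the variable $y=(\Phi(x)-\Phi(x_j))/\rho_j$. After translations tending to zero, $\Omega$ and $\Gamma_D$ appear in $D_{3/4}$ as fixed sets $U$ and $S$ of the form (9). If $D(x_j,\rho_j)\subset\Omega$ for all $j$, then $U=D_{3/4}$.

Put $G_j=M_j^{1/q_j}$ and $v_j=(u_j-\bar u_j)/(\rho_jG_j)$. Here $\bar u_j=0$ if $S\ne\emptyset$, and $\bar u_j$ is the mean of $u_j$ over $U$ otherwise. Let

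$$P_j=D\Phi^T,\qquad\omega_j=\frac{G_j^{p_j-q_j}}{|\det D\Phi|},\qquad\mathcal F_j(\xi)=\frac{\omega_j}{p_j}|P_j\xi|^{p_j},\qquad\mathbf a_j=\partial_\xi\mathcal F_j(\nabla v_j),$$

all regarded as functions of $y$. Then $f_j:=\omega_j|P_j\nabla v_j|^{p_j}$ satisfies $\int_Uf_j\le1$. Equation (2) becomes

$$\int_U\mathbf a_j\cdot\nabla\varphi=\int_Ug_j\cdot\nabla\varphi,\qquad\|g_j\|_\infty\le CG_j/M_j\to0,\tag{20}$$

for $\varphi\in W^{1,p_j(\cdot)}(U)$ vanishing on $S$ and near $\partial D_{3/4}$.

*Compactness.* By (19), $p_j\to q$ and $\omega_j\to1$ in measure, and $\omega_j^{\pm1}$ are bounded in $L^L(U)$. We have the pointwise bounds

$$|P_j\nabla v_j|^{\alpha_1}\le1+f_j+\omega_j^{-\alpha_1/(\alpha-\alpha_1)},\qquad|\mathbf a_j|\le C(1+\omega_j)(1+f_j)^{1/\beta'}.$$

By the choice of $L$ and $\beta_1$, we may assume that $v_j\to v$ weakly in $W^{1,\alpha_1}(U)$ and strongly in $L^{\beta_1}(U)$, and that $\mathbf a_j\rightharpoonup\mathbf a$ in $L^{\beta_1'}(U)$. By (8), $v\in V_q$ and $\int_U|\nabla v|^q\le1$.

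*The limit.* Let $0\le\eta\in C_0^\infty(D_{3/4})$, and let $z\in V_q$ be Lipschitz. Test (20) with $\eta(z-v_j)$, and use the convexity of $\mathcal F_j$ together with (8). We obtain

$$\frac1q\int_U\eta|\nabla v|^q\le\limsup_j\int_U\eta\mathcal F_j(\nabla v_j)\le\frac1q\int_U\eta|\nabla z|^q+\int_U(z-v)\,\mathbf a\cdot\nabla\eta.\tag{21}$$

Since $W^{1,q}(U)\subset L^{\beta_1}(U)$, this extends by density to all $z\in V_q$.

The choice $z=v+\varphi$, with $\eta=1$ near the support of $\varphi$, shows that $v$ is a minimizer as in Lemma 2. Next take $z=v$, with $\eta$ a cutoff between $D_{2\lambda}$ and $D_{3\lambda}$. Then (21) gives

$$\limsup_j\frac{\mathcal E(x_j,\lambda\rho_j)}{M_j}\le\beta\lambda^{-N}\int_{U\cap D_{3\lambda}}|\nabla v|^q.$$

By Lemma 2, this is a contradiction once $C_*$ is large enough in terms of $N,\alpha,\beta$. □

### 4.3. A Morrey bound that is uniform in the lattice

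**Proposition 3** *For all $a_0\in(0,1)$ and $H>0$ there is a constant $R$ with the following property. For all $t,\Lambda>0$ there is $h_0>0$ such that, if*

$$h\le h_0,\qquad|F|\le\Lambda,\qquad\|\theta_1\|_{C^{0,a_0}(\overline\Omega)}\le H,$$

*then the $H$-solution for $p=\sigma(\theta_1+\Psi)$ satisfies*

$$\int_{\Omega\cap D(x,\rho)}|\nabla u|^p\le R\rho^{N-2+\delta}\qquad(x\in\overline\Omega,\ \rho>0).$$

The fixed point argument of Section 5 relies on $R$ being independent of $t$ and $\Lambda$.

**Proof** We write $C'$ for constants that may depend on $t$ and $\Lambda$, but not on $h$, $x$ or $\rho$. Put

$$\delta_2=\frac1{8N},\qquad\delta_1=\frac{b\delta_2}{2L\beta}.$$

Fix $\lambda\in(0,1/8)$ with $C_*\le\lambda^{-\min\{\delta,\delta_1\}}$, and let $\varepsilon$ be given by Lemma 4.

Let $p_1=\sigma(\theta_1)$. Its $C^{0,a_0b}$-norm is bounded in terms of $H$ and $\sigma$. By convexity, $M^{L|p-p_1|}\le1+M^{L\beta}|p-p_1|$ for $M\ge1$. Hence there is $\varepsilon_1>0$, independent of $t$ and $\Lambda$, such that (19) holds with $q=p_1(x)$ whenever

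$$\rho^{a_0b}\log M\le\varepsilon_1\tag{22}$$

and

$$M^{L\beta}\rho^{-N}\int_{\Omega\cap D(x,\rho)}|p-p_1|\le\varepsilon_1.\tag{23}$$

We have $|p-p_1|\le C'|\Psi|^b$ and $h\le C\ell^{1/2}$. By (18) and Jensen's inequality, the left side of (23) is at most $C'M^{L\beta}\ell^{b\delta_2}$ for $\rho\ge\ell^{1-\delta_2}$. Thus, for small $h$,

$$\text{(23) holds if }\ \rho\ge\ell^{1-\delta_2}\ \text{ and }\ M\le C'\ell^{-\delta_1}.\tag{24}$$

Choose $\rho_0\le\varepsilon$ such that $\rho^{a_0b}\log(E_0\rho^{-N})\le\varepsilon_1$ for all $\rho\le\rho_0$. Put

$$\rho_i=\lambda^i\rho_0,\qquad R_0=E_0\rho_0^{2-\delta-N},\qquad M_i=R_0\rho_i^{-2+\delta}.$$

Then $1/\varepsilon\le M_i\le E_0\rho_i^{-N}$, so (22) holds at the radius $\rho_i$ for every $M\le M_i$. We claim that

$$\mathcal E(x,\rho_i)\le M_i\quad\text{for all }i\ge0.\tag{25}$$

Together with (7), this gives the proposition with $R=\lambda^{-N}R_0$. For $i=0$, (25) is (7). By Lemma 4, it passes from $i$ to $i+1$ whenever (19) holds for the pair $(\rho_i,M_i)$. We distinguish four ranges of radii.

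*Large radii, and points near the boundary.* If $\rho_i>t/2$, then $M_i\le C'$ and (24) applies. So (25) holds up to the first index $i_1$ with $\rho_{i_1}\le t/2$. If $\operatorname{dist}(x,\partial\Omega)\le t/2$, then $\Psi=0$ on all later balls, (23) is trivial, and (25) follows for all $i$. From now on let $\operatorname{dist}(x,\partial\Omega)>t/2$. All later balls then lie in $\Omega$.

*Intermediate radii.* Let $i_2$ be the first index with $\rho_{i_2}<\ell^{1-\delta_2}$. For $i_1\le i\le i_2$, put $M_i'=M_{i_1}(\rho_{i_1}/\rho_i)^{\delta_1}$. Then

$$1/\varepsilon\le M_i'\le\min\{M_i,\ C'\ell^{-\delta_1}\}.$$

By (24) and the interior conclusion of Lemma 4, induction gives $\mathcal E(x,\rho_i)\le M_i'$ up to $i=i_2$.

*Radii close to $\ell$.* Let $i_3$ be the first index with $\rho_{i_3}<\ell^{1+\delta_2}$. For $i_2\le i\le i_3$, inclusion of balls gives

$$\mathcal E(x,\rho_i)\le(\rho_{i_2}/\rho_i)^N\mathcal E(x,\rho_{i_2})\le C'\ell^{-2N\delta_2-\delta_1}\le C'\ell^{-1/2}.$$

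Since $M_i\ge\rho_i^{-1}\ge\ell^{-1+\delta_2}$, (25) holds in this range for small $h$.

*Small radii.* For $i\ge i_3$ we have $\rho_i/\ell\le\rho_i^{\delta_2/2}$. By (18), the oscillation of $p$ on $D(x,\rho_i)$ is at most $C'\rho_i^c$ for a fixed $c>0$. As $\rho_i\le\ell$, the quantity $C'\rho_i^c\log M_i$ tends to zero with $h$, uniformly in $i$. So (19) holds with $q=p(x)$, and the induction continues indefinitely. □

## 5. Asymptotic analysis and the density of feasible temperatures

**Proof of Theorem 2** Take $\delta$ from Lemma 2 and $a_0$ from (L1). Let $R$ be given by Proposition 3 for $H=\|\theta_*\|_{C^{0,a_0}}+1$. Let $\mathcal K$ be the set of nonnegative measures $\nu$ on $\overline\Omega$ such that

$$\nu(D(x,\rho))\le R\rho^{N-2+\delta}\qquad(x\in\overline\Omega,\ \rho>0).$$

This set is convex, and it is compact and metrizable in the weak-$*$ topology.

*Step 1: a solution operator.* Fix $\varsigma,t,h>0$. For $\nu\in\mathcal K$, let $\nu^\varsigma$ be its mollification on $\mathbb R^N$, and put

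$$F_\nu(x)=-\int_{-\infty}^{x_N}\big(\Delta\theta_*+m^{-1}\nu^\varsigma\big)(x_1,\dots,x_{N-1},z)\,dz.$$

The map $\nu\mapsto F_\nu$ is continuous from $\mathcal K$ to $C(\overline\Omega)$, and $|F_\nu|\le\Lambda=\Lambda(\varsigma)$. Let $\Psi$ and $Y_h$ correspond to $F_\nu$ as in Lemma 3. Let $w\in H_0^1(\Omega)$ solve

$$-\operatorname{div}(A_h\nabla w)=m^{-1}\nu+\operatorname{div}(A_h\nabla\theta_*+Y_h).\tag{26}$$

Then $T\nu=\theta_*+\Psi+w$ is Hölder continuous, belongs to $W_0^{1,\gamma}(\Omega)$, and satisfies

$$-\operatorname{div}(mA_h\nabla T\nu)=\nu\quad\text{in }\mathcal D'(\Omega).\tag{27}$$

By (L1), the Arzelà–Ascoli theorem and uniqueness for (26), the map $T:\mathcal K\to C(\overline\Omega)$ is continuous.

*Step 2: the remainder is small.* We show that

$$\lim_{\varsigma\to0}\ \limsup_{t\to0}\ \limsup_{h\to0}\ \sup_{\nu\in\mathcal K}\|w\|_{C^{0,a_0}}=0.\tag{28}$$

Fix $\varsigma$ and $t$, and let $h_j\to0$ and $\nu_j\overset*\rightharpoonup\nu$ in $\mathcal K$. By (L1), a subsequence of the solutions $w_j$ converges weakly in $H_0^1$ and strongly in $C^{0,a_0}$. By (17) and Lemma 3, the limit is $w'+w''$, where $w',w''\in H_0^1(\Omega)$ solve

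$$-\Delta w'=m^{-1}(\nu-\nu^\varsigma),\qquad-\Delta w''=-\partial_N\big(F_\nu\mathbf 1_{\Omega\setminus\Omega_t}\big).$$

We have $\|w''\|_{C^{0,2a_0}}\le C\Lambda$ and $\|w''\|_{H_0^1}\le C\Lambda t^{1/2}$. Hence $w''\to0$ in $C^{0,a_0}$ as $t\to0$, uniformly in $\nu$.

The functions $w'$ are bounded in $H_0^1\cap C^{0,2a_0}$ by $CR$, independently of $\varsigma$. Also $|\int\varphi\,d(\nu-\nu^\varsigma)|\le CR\varsigma\|\nabla\varphi\|_\infty$ for $\varphi\in C_0^\infty(\Omega)$. By compactness, $w'\to0$ in $C^{0,a_0}$ as $\varsigma\to0$, uniformly in $\nu$. This proves (28).

*Step 3: the fixed point.* Let $k\ge1$. By (18), $\|\Psi\|_{L^r}\le C\Lambda h^{1/r}$. Using (17) and (28), choose first $\varsigma$, then $t$, and then $h\le h_0(t,\Lambda)$, so that for all $\nu\in\mathcal K$

$$\|w\|_{C^{0,a_0}}+\|\Psi\|_{L^r}+|\{A_h\ne I\}|\le1/k.\tag{29}$$

For $\nu\in\mathcal K$, let $u$ be the $H$-solution for $p=\sigma(T\nu)$, and put $\mathcal S\nu=|\nabla u|^pdx$. Proposition 3, applied with $\theta_1=\theta_*+w$, shows that $\mathcal S(\mathcal K)\subset\mathcal K$. The map $\mathcal S$ is continuous by Lemma 1. The Schauder–Tychonoff theorem therefore provides a fixed point $\nu$.

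By (17) and (27), the tuple $(mA_h,u,T\nu,\sigma(T\nu))$ belongs to $\Xi_0$. By (29), these tuples have the required convergence as $k\to\infty$.

*Step 4: the infimum.* Since $C_0^\infty(\Omega)$ is dense in $L^r(\Omega)$, we have $\inf_{\Xi_0}J=0$. The infimum is attained only if $\theta_d$ is itself feasible, which requires $\theta_d\in W_0^{1,\gamma}(\Omega)$. A feasible $\theta_d\in C^{0,1/2}(\overline\Omega)$ is a duality solution by Theorem 1(i), and is therefore nonnegative. □

**Proof of Theorem 3** For $N=2$, the inequality $\gamma<\gamma_K$ is equivalent to $K>\max\{1,r/2\}$. In that case Theorem 2 applies.

Let $\gamma\ge\gamma_K$, and let $z$ be the difference between a feasible temperature and the duality solution with the same matrix and source. Since $\gamma<2$, we have $z\in W_0^{1,\gamma}(\Omega)$ and $\operatorname{div}(B\nabla z)=0$. Locally, $m^{-1}B\nabla z=(\partial_2\tilde z,-\partial_1\tilde z)$ for some $\tilde z\in W^{1,\gamma}$. The map $F=z+i\tilde z$ satisfies

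$$2|\bar\partial F|=|(I-m^{-1}B)\nabla z|\le\frac{K-1}{K+1}|(I+m^{-1}B)\nabla z|=2\,\frac{K-1}{K+1}|\partial F|.$$

By (L3), $z\in H^1_{loc}(\Omega)$.

Near a boundary point, flatten $\partial\Omega$ by a conformal map that is smooth up to the boundary. Extend $z$ oddly, and extend the matrix by conjugation with the reflection. These operations preserve symmetry, the ellipticity bounds and the distributional equation. The same argument then gives $H^1$-regularity up to the boundary. Thus $z\in H_0^1(\Omega)$, and so $z=0$.

Every feasible temperature is therefore a nonnegative duality solution. By (7), these solutions are bounded in $W_0^{1,q}(\Omega)$ for each $q<2$. Hence they are relatively compact in $L^r(\Omega)$. □

**Remark 2** *The convergence in Theorem 2 cannot be made uniform. Suppose that feasible temperatures $\theta_k$ converge uniformly to $\theta_*\in C_0^\infty(\Omega)$. Along a subsequence, $B_k\to B$ in $L^1$. For $0\le\varphi\in C_0^\infty(\Omega)$, the $BV$-bound gives*

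$$\Big|\int_\Omega B_k\nabla\varphi\cdot\nabla(\theta_k-\theta_*)\,dx\Big|\le C\|\theta_k-\theta_*\|_\infty.$$

*Hence $-\operatorname{div}(B\nabla\theta_*)\ge0$, and the strong maximum principle forces $\theta_*=0$.*

## 6. Conclusion

When $\gamma<\gamma_K$, admitting distributional states makes every temperature approximately reachable in $L^r$. This remains true for arbitrarily small $\mu$, and for states and exponents required to be Hölder continuous. The value of the problem is then independent of the electric field and of the target. Requiring $\theta\in C^{0,1/2}(\overline\Omega)$ removes all the additional states, and no smaller Hölder exponent does so for all ellipticity bounds.

Two points are not settled here. The first is the endpoint $a=1-s/\gamma_K$ in the planar part of Theorem 1. The second is the optimality of $\gamma_K$ for a fixed ellipticity ratio when $N\ge3$. By Proposition 1, the Hölder threshold is $1-s/\gamma_K$ in any dimension in which $(M_q)$ holds for all $q>\gamma_K$. This is the range conjectured by Iwaniec and Sbordone (2001). Agazzi et al. (2026) determine the $L^p$-norm of the planar Beurling–Ahlfors transform and announce consequences of this kind in all dimensions; we have not used them.
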